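# Agent Awareness without Knowledge: A Dichotomy for Finite Axiomatisability

Claude

*Autonomous unpublished manuscript*

## Abstract

Naumov and Pavlova gave a finite axiomatisation of de re and de dicto awareness in a language that also has a knowledge modality. This paper asks whether knowledge can be left out. It considers the sixteen languages formed from the modalities of knowledge, de re awareness, de dicto awareness, and general awareness, over infinitely many propositional variables. Such a language is finitely axiomatisable exactly when it contains knowledge or has no modality other than de re awareness. For the other six languages, no Hilbert system with a bounded number of variables per scheme is sound and complete, whichever schematic inference rules without side conditions it uses. Explicit infinite axiomatisations are given for four of the six.

## 1 Introduction

A requirement on an autonomous agent can speak of awareness and never mention knowledge:

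> *A patrol robot must call for help if it is **aware** of an intruder and is not **aware** of a guard who is **aware** of an intruder.*

To reason about such requirements, one would like to have the laws of awareness alone.

Naumov and Pavlova (2025) interpret awareness as knowledge that someone exists. They introduce a de re awareness modality $\mathsf R$ and a de dicto awareness modality $\mathsf D$, and they call the disjunction $\mathsf A\varphi=\mathsf R\varphi\vee\mathsf D\varphi$ general awareness. Their main result is a finite complete system for $\mathsf R$ and $\mathsf D$ together with a knowledge modality $\mathsf K$. That system proves every valid statement about awareness, but the proof may pass through statements about knowledge. Can a finite system avoid this detour?

We show that it can for de re awareness alone, and that it cannot once de dicto or general awareness is present:

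> *For $L\subseteq\{\mathsf K,\mathsf R,\mathsf D,\mathsf A\}$, the valid formulae with modalities from $L$ have a finite Hilbert system if and only if $\mathsf K\in L$ or $L\subseteq\{\mathsf R\}$.*

A Hilbert system here consists of axiom schemes and rule schemes without side conditions. In the six negative cases, even infinitely many schemes do not suffice if the number of variables per scheme is bounded.

The awareness modalities pack a quantifier and a knowledge operator together, so they are "bundled" in the sense of Padmanabha, Ramanujam, and Wang (2018). Axiomatising a compound modality without its ingredients is a familiar task; Ding and Yang (2026) develop a general theory of it for propositional bundles. Infinite families of schemes that arise in this task can be avoidable. For example, Kuhn (1995) replaced Humberstone's (1995) infinite system for non-contingency by a finite one. For de dicto awareness, no such replacement exists.

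Lower bounds on the number of variables in an axiomatisation are known for other logics (Maksimova, Skvortsov, and Shehtman 1979; Kurucz and Marcelino 2012), and we borrow a pigeonhole step from that tradition. Those results keep the inference rules fixed. This would not settle our question, because a new rule might do the work of infinitely many axioms. Such a rule only has to preserve validity, and need not preserve truth in a given model. Non-axiomatisability with arbitrary rules has been studied for finite logical matrices (Wojtylak 1984; Pałasińska 2016). To prove it for awareness, we construct a class of defective models whose theory is closed under *every* validity-preserving rule with few variables. The proof uses characteristic formulae in the style of Fine (1975). It also treats substitutions as transformations of models, as is done in modal unification (Ghilardi 2000).

## 2 Running Example

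We adapt the two-world example of Naumov and Pavlova. A patrol robot $a$ sees a person $c$, who happens to be a cleaner. An alarm tells the robot that there is an intruder in the building. In the actual world $w_1$, the intruder is a person $b$ who is out of sight. The robot cannot rule out a world $w_2$ in which $b$ is absent, $c$ is the intruder, and nobody is a cleaner.

Person $c$ is present in both worlds, so in $w_1$ the robot is de re aware of a cleaner. Both worlds contain an intruder, so it is de dicto aware of an intruder. It is not de dicto aware of a cleaner. Thus, the robot has the property
$$\delta=\mathsf D(\text{“is an intruder”})\wedge\neg\mathsf D(\text{“is a cleaner”}).$$
It also has the property $\mathsf D\delta$, because in each of the two worlds the robot itself satisfies $\delta$.

With knowledge in the language, $\delta\to\mathsf D\delta$ follows from $\delta\to\mathsf K\delta$ and $\mathsf K\delta\to\mathsf D\delta$. The first of these is proved one conjunct at a time. That method is not available for $\mathsf D$: being aware of someone with $\varphi$ and of someone with $\psi$ does not make one aware of someone with $\varphi\wedge\psi$. This is the source of our negative result.

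Sections 3–5 give the definitions, the main theorem, and the logical systems. Section 6 introduces a more convenient form of the semantics. Sections 7 and 8 prove the positive part of the theorem, and Section 9 proves the negative part.

## 3 Epistemic Models

We fix a countably infinite set of propositional variables. Definitions 1 and 2 are due to Naumov and Pavlova (2025).

**Definition 1.** An *epistemic model* consists of

1. a set $W$ of worlds and a set $\mathcal A$ of agents,
2. a presence relation $P\subseteq\mathcal A\times W$, for which we write $P_a=\{w\mid aPw\}$ and $P_w=\{a\mid aPw\}$,
3. an equivalence relation $\sim_a$ on $P_a$ for each agent $a$,
4. a set $\pi(p)\subseteq P$ for each variable $p$.

In the running example, $P_{w_1}=\{a,b,c\}$, $P_{w_2}=\{a,c\}$, and $w_1\sim_a w_2$.

## 4 Syntax and Semantics

For $L\subseteq\{\mathsf K,\mathsf R,\mathsf D,\mathsf A\}$, the language $\Phi_L$ is given by
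$$\varphi:=p\mid\neg\varphi\mid\varphi\to\varphi\mid\mathsf N\varphi\qquad(\mathsf N\in L).$$
The other Boolean connectives and the constants are the usual abbreviations. We make $\mathsf A$ primitive so that it can occur without $\mathsf R$ and $\mathsf D$.

**Definition 2.** For $a\in P_w$, the relation $w,a\Vdash\varphi$ has the usual Boolean clauses, and

1. $w,a\Vdash p$ if $(a,w)\in\pi(p)$,
2. $w,a\Vdash\mathsf K\varphi$ if $u,a\Vdash\varphi$ for all $u\sim_a w$,
3. $w,a\Vdash\mathsf R\varphi$ if $w,b\Vdash\varphi$ for some agent $b$ who is present in all $u\sim_a w$,
4. $w,a\Vdash\mathsf D\varphi$ if for each $u\sim_a w$ there is $b\in P_u$ with $u,b\Vdash\varphi$,
5. $w,a\Vdash\mathsf A\varphi$ if $w,a\Vdash\mathsf R\varphi$ or $w,a\Vdash\mathsf D\varphi$.

A formula is *valid* if it holds at every such pair $(w,a)$ of every epistemic model.

## 5 Axiomatisation

**Definition 3.** A *rule* is an expression $\varphi_1,\dots,\varphi_n/\psi$ made of formulae of $\Phi_L$, where $n\ge0$. Its *instances* are obtained by uniformly substituting formulae of $\Phi_L$ for variables. A *Hilbert system* is a set of rules. It *axiomatises* $L$ if the formulae derivable by instances of its rules are exactly the valid formulae of $\Phi_L$.

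Axiom schemes are the rules with $n=0$. Derivable formulae are closed under substitution, so a separate substitution rule would add nothing.

**Theorem 1.** *Let $L\subseteq\{\mathsf K,\mathsf R,\mathsf D,\mathsf A\}$.*

1. *If $\mathsf K\in L$ or $L\subseteq\{\mathsf R\}$, then a finite Hilbert system axiomatises $L$.*
2. *Otherwise, for every $k$, no Hilbert system whose rules each contain at most $k$ variables axiomatises $L$.*

Call $L$ *basic* if either $\mathsf A\notin L$, or $\mathsf D\in L$ and $\mathsf R\notin L$. Let $\mathsf E\varphi$ abbreviate the disjunction of $\varphi$ and all $\mathsf N\varphi$ with $\mathsf N\in L\setminus\{\mathsf K\}$. For basic $L$, the system $\mathcal S_L$ contains a finite axiomatisation of propositional logic with Modus Ponens. It also contains each of the following axioms and rules whose modalities all belong to $L$.

1. S5: $\mathsf K\varphi\to\varphi$, $\ \neg\mathsf K\varphi\to\mathsf K\neg\mathsf K\varphi$, $\ \mathsf K(\varphi\to\psi)\to(\mathsf K\varphi\to\mathsf K\psi)$, and the rule $\varphi/\mathsf K\varphi$.
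2. Monotonicity: the rule $\varphi\to\psi\,/\,\mathsf N\varphi\to\mathsf N\psi$, for $\mathsf N\in\{\mathsf R,\mathsf D,\mathsf A\}$.
3. Unawareness of Falsehood: $\neg\mathsf N\bot$, for $\mathsf N\in\{\mathsf R,\mathsf D,\mathsf A\}$.
4. Self-Awareness: $\varphi\to\mathsf R\varphi$, $\ \varphi\to\mathsf A\varphi$, and $\mathsf K\varphi\to\mathsf D\varphi$.
5. Introspection of Awareness: $\mathsf D\varphi\to\mathsf K\mathsf D\varphi$.
6. Disjunctivity: $\mathsf R(\varphi\vee\psi)\to\mathsf R\varphi\vee\mathsf R\psi$.
7. General Awareness: $\mathsf D\mathsf E\varphi\to\mathsf D\varphi$.
8. Inclusion: $\mathsf D\varphi\to\mathsf A\varphi$.
9. Weak Disjunctivity: $\mathsf A(\varphi\vee\psi)\to\mathsf A\varphi\vee\mathsf A\psi\vee\mathsf D(\varphi\vee\psi)$.

If $\mathsf D\in L$ and $\mathsf K\notin L$, then $\mathcal S_L$ also contains an infinite family of schemes:

10. Reflection: $\delta\to\mathsf D\delta$, where $\delta$ is any nonempty conjunction of formulae of the forms $\mathsf D\varphi$ and $\neg\mathsf D\varphi$.

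Items 1–7 are the principles of Naumov and Pavlova, adjusted to $L$. Reflection is the principle from the running example.

## 6 Point Models

It is convenient to treat a world-agent pair as a single point and a world as a set of points. We allow these sets to overlap.

**Definition 4.** A *point model* is a tuple $(X,\approx,\rightsquigarrow,\mathcal W,V)$, where

1. $\approx$ is an equivalence relation on $X$, and $[x]$ denotes the *class* of $x$,
2. $\rightsquigarrow$ is a reflexive relation on $X$, and $y$ is a *successor* of $x$ if $x\rightsquigarrow y$,
3. $\mathcal W$ is a family of subsets of $X$, called *scenes*, which cover $X$ and are each closed under successors,
4. $V(p)\subseteq X$ for each variable $p$.

The *view* of $x$ is the family of scenes that meet $[x]$. A point $x$ satisfies $p$ if $x\in V(p)$. It satisfies $\mathsf K\varphi$ if all points of $[x]$ satisfy $\varphi$, and $\mathsf R\varphi$ if some successor of $x$ satisfies $\varphi$. It satisfies $\mathsf D\varphi$ if each scene in its view contains a point satisfying $\varphi$. The Boolean connectives and $\mathsf A$ are interpreted as before.

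**Lemma 1.** *The following are equivalent:* (i) *$\varphi$ is valid;* (ii) *$\varphi$ holds throughout every point model;* (iii) *$\varphi$ holds throughout every point model with pairwise disjoint scenes.*

The proof is an unravelling and is given in the appendix.

**Lemma 2.** *In any point model:*

1. *the truth value of $\mathsf D\varphi$ is constant on each class;*
2. *if a point of a scene $O$ satisfies $\mathsf R\varphi$, $\mathsf D\varphi$, or $\mathsf A\varphi$, then some point of $O$ satisfies $\varphi$;*
3. *$\mathsf D\varphi\leftrightarrow\mathsf K\mathsf A\varphi$ holds at every point.*

*Proof.* Item 1 holds because the points of a class share their view. Item 2 holds because $O$ is closed under successors and belongs to the view of each of its points. In item 3, the forward implication follows from item 1. Conversely, if $x$ satisfies $\mathsf K\mathsf A\varphi$, then each scene in its view has a point satisfying $\mathsf A\varphi$, and item 2 applies. ⊠

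All four modalities are monotone, and we use this without comment.

## 7 Soundness

**Theorem 2.** *For basic $L$, the axioms of $\mathcal S_L$ are valid and its rules preserve validity. This holds even for instances that use modalities outside $L$.*

*Proof.* We work in point models, by Lemma 1. Introspection of Awareness follows from Lemma 2(1), and General Awareness from Lemma 2(2). If $x$ satisfies the formula $\delta$ of Reflection, then so does all of $[x]$, by Lemma 2(1). Every scene in the view of $x$ meets $[x]$, so $x$ satisfies $\mathsf D\delta$. The remaining cases are immediate from Definition 4. ⊠

## 8 Completeness

### 8.1 Canonical Model

Fix a basic $L$ and write $\vdash$ for derivability in $\mathcal S_L$. The points of the canonical model are the maximal consistent subsets of $\Phi_L$, and $V(p)=\{\Gamma\mid p\in\Gamma\}$. Let $\Gamma\approx\Delta$ if the two sets contain the same formulae of the forms $\mathsf K\varphi$ and $\mathsf D\varphi$.

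At most one of $\mathsf R$ and $\mathsf A$ belongs to $L$. If $\mathsf N$ is that modality, let $\Gamma\rightsquigarrow\Delta$ when $\mathsf N\varphi\in\Gamma$ for all $\varphi\in\Delta$. This relation is reflexive by Self-Awareness. If neither belongs to $L$, let $\rightsquigarrow$ be the identity.

The scenes are the sets
$$O_\varphi=\{\Delta\mid \mathsf E^n\varphi\notin\Delta\text{ for all }n\ge0\},\qquad\varphi\in\Phi_L.$$
The members of $O_\varphi$ correspond to the $\neg\varphi$-assured sets of Naumov and Pavlova. If $\Gamma\rightsquigarrow\Delta$ and $\mathsf E^n\varphi\in\Delta$, then $\mathsf E^{n+1}\varphi\in\Gamma$. Thus, scenes are closed under successors. Monotonicity and Unawareness of Falsehood give $\vdash\neg\mathsf E^n\bot$, so $O_\bot$ contains every point. Note also that $\vdash\mathsf E^n\varphi\to\mathsf E^{n+1}\varphi$.

**Lemma 3.** *Let $\mathsf D\in L$. Then $\mathsf D\varphi\in\Gamma$ iff each scene in the view of $\Gamma$ has a member containing $\varphi$.*

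*Proof.* $(\Rightarrow)$ Let $\Gamma\approx\Delta\in O_\psi$, so that $\mathsf D\varphi\in\Delta$. It suffices to show that $\{\varphi\}\cup\{\neg\mathsf E^n\psi\mid n\ge0\}$ is consistent. If it is not, then $\vdash\varphi\to\mathsf E^n\psi$ for some $n$. By Monotonicity, $\mathsf D\mathsf E^n\psi\in\Delta$. Hence $\mathsf E^{n+1}\psi\in\Delta$, contrary to $\Delta\in O_\psi$.

$(\Leftarrow)$ Suppose $\mathsf D\varphi\notin\Gamma$. Let $\Theta$ consist of the members of $\Gamma$ of the forms $\mathsf K\psi$, $\neg\mathsf K\psi$, $\mathsf D\psi$, and $\neg\mathsf D\psi$. Every nonempty conjunction $\delta$ of members of $\Theta$ satisfies $\vdash\delta\to\mathsf D\delta$. If $\mathsf K\notin L$, this is Reflection. If $\mathsf K\in L$, then $\vdash\mathsf D\psi\leftrightarrow\mathsf K\mathsf D\psi$, so $\vdash\delta\to\mathsf K\delta$ by S5, and Self-Awareness applies.

Assume that $\Theta\cup\{\neg\mathsf E^n\varphi\mid n\ge0\}$ is inconsistent. Then $\vdash\delta\to\mathsf E^n\varphi$ for some such $\delta$ and some $n$. Since $\mathsf D\delta\in\Gamma$, we get $\mathsf D\mathsf E^n\varphi\in\Gamma$. Applying General Awareness $n$ times gives $\mathsf D\varphi\in\Gamma$, a contradiction.

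So the set extends to a maximal consistent set $\Delta$, and $\Gamma\approx\Delta\in O_\varphi$. Thus $O_\varphi$ is in the view of $\Gamma$, and none of its members contains $\varphi$. ⊠

**Lemma 4.** *For $\varphi\in\Phi_L$, a point $\Gamma$ satisfies $\varphi$ iff $\varphi\in\Gamma$.*

*Proof.* We use induction on the formula. The cases of variables and Boolean connectives are immediate. The case of $\mathsf K$ is the usual one for S5, because $\vdash\mathsf D\psi\leftrightarrow\mathsf K\mathsf D\psi$ makes agreement on $\mathsf K$-formulae sufficient for $\approx$. The case of $\mathsf R$ is the usual one for a normal diamond. The case of $\mathsf D$ is Lemma 3.

If $\mathsf A\in L$, then $\mathsf D\in L$. By Lemma 3, it suffices to show that $\mathsf A\varphi\in\Gamma$ iff either $\mathsf D\varphi\in\Gamma$ or a successor of $\Gamma$ contains $\varphi$. The implication from right to left follows from Inclusion and the definition of $\rightsquigarrow$.

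For the converse, let $\mathsf A\varphi\in\Gamma$ and $\mathsf D\varphi\notin\Gamma$. We need the set $\{\varphi\}\cup\{\neg\psi\mid\mathsf A\psi\notin\Gamma\}$ to be consistent. Otherwise, $\vdash\varphi\to\psi_1\vee\dots\vee\psi_n$, where $\mathsf A\psi_j\notin\Gamma$ for all $j$. Put $\chi_0=\bot$ and $\chi_j=\chi_{j-1}\vee(\varphi\wedge\psi_j)$. Then $\mathsf A\chi_0\notin\Gamma$. By Monotonicity, $\mathsf A(\varphi\wedge\psi_j)\notin\Gamma$ and $\mathsf D\chi_j\notin\Gamma$. Weak Disjunctivity now gives $\mathsf A\chi_j\notin\Gamma$ by induction on $j$. This contradicts $\mathsf A\varphi\in\Gamma$, because $\vdash\varphi\to\chi_n$. ⊠

**Theorem 3.** *For each basic $L$, the system $\mathcal S_L$ axiomatises $L$.*

*Proof.* Soundness is Theorem 2. An underivable formula is missing from some maximal consistent set, so it is not valid by Lemmas 4 and 1. ⊠

For $L\subseteq\{\mathsf K,\mathsf R\}$, these systems are the standard ones for S5, T, and their fusion. For $L=\{\mathsf K,\mathsf R,\mathsf D\}$, the theorem is due to Naumov and Pavlova.

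### 8.2 Definable Modalities

Add the axiom $\mathsf A\varphi\leftrightarrow\mathsf R\varphi\vee\mathsf D\varphi$ to the system for $\{\mathsf K,\mathsf R,\mathsf D\}$ or for $\{\mathsf R,\mathsf D\}$. Every formula becomes provably equivalent to one without $\mathsf A$. By Theorems 2 and 3, this gives a finite system for $\{\mathsf K,\mathsf R,\mathsf D,\mathsf A\}$ and an infinite one for $\{\mathsf R,\mathsf D,\mathsf A\}$.

*Proof of Theorem 1(1).* The system $\mathcal S_L$ is finite when $\mathsf K\in L$ or $L\subseteq\{\mathsf R\}$. The only languages not yet covered are $\{\mathsf K,\mathsf A\}$ and $\{\mathsf K,\mathsf R,\mathsf A\}$. For these, take the finite system for $L\cup\{\mathsf D\}$ and replace $\mathsf D$ by $\mathsf K\mathsf A$ in every rule. The new rules preserve validity by Lemma 2(3). The replacement commutes with substitution and fixes $\Phi_L$. Hence it turns an old derivation of a formula of $\Phi_L$ into a new derivation of the same formula. ⊠

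## 9 Incompleteness

In this section, $\mathsf K\notin L$, and $L$ contains $\mathsf D$ or $\mathsf A$. All formulae are free of $\mathsf K$. Let $\mathsf M$ be $\mathsf A$ if $\mathsf A\in L$, and $\mathsf D$ otherwise. Fix a variable $s$ and put
$$\eta=\neg s\wedge\mathsf M\mathsf Ms.$$
By Lemma 2(2), $\eta$ is false throughout any scene of a point model in which $s$ is nowhere true. We will use $\eta$ to separate the de re and de dicto parts of $\mathsf A$.

### 9.1 Pseudomodels

Fix $m\ge2$. Let $G=\{1,\dots,m\}\times\mathbb Z_3$, and call $T_i=\{i\}\times\mathbb Z_3$ a *block*. Choose distinct variables $p_x$ for $x\in G$, all different from $s$.

**Definition 5.** The *core* is the point model on $G$ whose classes are the blocks, whose successor relation is the identity, and whose family of scenes is
$$\mathcal C=\{G\setminus T_i\mid 1\le i\le m\}\cup\{G\setminus\{x\}\mid x\in G\}.$$
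Variable $p_x$ is true only at $x$, and all other variables are false everywhere. We write $\|\varphi\|$ for the set of points of the core that satisfy $\varphi$.

The points of $T_i$ have the view $\mathcal C_i=\mathcal C\setminus\{G\setminus T_i\}$. Call $S\subseteq G$ *wide* if it is not contained in a block. Equivalently, $S$ meets every member of $\mathcal C$.

We now add points whose view is all of $\mathcal C$. No point of the core has this view. Informally, a new point is an agent who is herself missing from the worlds that she considers possible.

**Definition 6.** An *$m$-pseudomodel* is a point model with $G\subseteq X$, together with a set $Z\subseteq X\setminus G$, subject to four conditions. The first three are:

1. each block is a class, each point of $G$ is its own only successor, and the valuation on $G$ is that of the core;
2. $\mathcal C\subseteq\mathcal W$, and for every scene $O$ the set $O\cap G$ is empty or belongs to $\mathcal C$;
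3. each $z\in Z$ forms a class by itself and lies in exactly one scene, and that scene meets $G$.

Satisfaction is defined as in Definition 4, except that **the view of each $z\in Z$ is declared to be $\mathcal C$**. The last condition refers to this satisfaction relation:

4. if $\mathsf M=\mathsf A$, then all successors of points of $Z$ satisfy $\eta$.

A formula is *$m$-valid* if it holds at all points of all $m$-pseudomodels.

Call two views *equivalent* if each member of either one includes a member of the other. A set meets all members of a view iff it meets all members of an equivalent view.

**Lemma 5.** *Under conditions 1–3, a point $x\in G$ satisfies $\varphi$ iff $x\in\|\varphi\|$. A point of $Z$ satisfies $\mathsf D\varphi$ iff $\|\varphi\|$ is wide.*

*Proof.* By conditions 1 and 2, a point of $T_i$ has the same successors and valuation as in the core, and its view is equivalent to $\mathcal C_i$. The first statement follows by induction on $\varphi$, and it implies the second. ⊠

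**Lemma 6.** *Some valid formula of $\Phi_L$ is not $m$-valid.*

*Proof.* For $x\in G$, let $x'$ and $x''$ be the other two points of its block. Define
$$e_x=p_{x'}\vee p_{x''},\qquad \beta=\bigwedge_{x\in G}(\mathsf Me_x\to\mathsf Mp_{x'}\vee\mathsf Mp_{x''}),\qquad\theta=s\vee(\beta\wedge\neg\mathsf M\mathsf Ms),$$
$$\alpha_m=\Big(\bigwedge_{x\in G}\neg\mathsf Me_x\Big)\to\mathsf M\theta.$$

To see that $\alpha_m$ is valid, let a point $y$ of a point model satisfy its antecedent. By Lemma 2(1), each $\mathsf De_x$ is false throughout $[y]$. Hence $\beta$ holds throughout $[y]$. This is immediate if $\mathsf M=\mathsf D$, and follows from Weak Disjunctivity if $\mathsf M=\mathsf A$. Any scene $O$ in the view of $y$ therefore has a point satisfying $\beta$. Either this point satisfies $\neg\mathsf M\mathsf Ms$, or, by Lemma 2(2), some point of $O$ satisfies $s$. In both cases $\theta$ holds somewhere in $O$. Thus $y$ satisfies $\mathsf D\theta$, and hence $\mathsf M\theta$.

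To refute $\alpha_m$, add three points $z_0,z_1,z_2$ to the core, each in a class of its own. The new successor pairs are the loops, $z_0\rightsquigarrow z_1$, and $z_1\rightsquigarrow z_2$. Make $s$ true at $z_2$, and make no other change to the valuation. Add the scene $(G\setminus T_1)\cup\{z_0,z_1,z_2\}$, and let $Z=\{z_0\}$. Conditions 1–3 hold. If $\mathsf M=\mathsf A$, then $z_0$ and $z_1$ satisfy $\eta$, so condition 4 holds too.

For $x\in T_i$, the set $\{x',x''\}$ meets every member of $\mathcal C_i$, while neither $\{x'\}$ nor $\{x''\}$ does. Thus $x$ falsifies its own conjunct of $\beta$. It follows that $\|\theta\|=\varnothing$, so $\mathsf D\theta$ is false at $z_0$ by Lemma 5. If $\mathsf M=\mathsf A$, then $\mathsf R\theta$ is false there as well, because $\eta$ contradicts $\theta$. So $\mathsf M\theta$ is false at $z_0$.

On the other hand, $\|e_x\|$ is not wide, and $e_x$ is false at $z_0$ and $z_1$. Thus $z_0$ satisfies the antecedent of $\alpha_m$. ⊠

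### 9.2 Admissible Rules

A rule is *admissible* if each of its instances in $\Phi_L$ with valid premises has a valid conclusion. The next lemma is the main step of the paper. Admissibility says nothing directly about pseudomodels. We therefore simulate them inside genuine models by a translation $\tau$, arranged so that $\tau$ turns a given instance of the rule into another instance, up to equivalence.

**Lemma 7.** *Let $\varphi_1,\dots,\varphi_n/\psi$ be an admissible rule with at most $k$ variables, let $m>8^k$, and let $\sigma$ be a substitution in $\Phi_L$. If $\sigma\varphi_1,\dots,\sigma\varphi_n$ are $m$-valid, then so is $\sigma\psi$.*

*Proof.* **Twin blocks.** Colour each point of the core by the truth values of the formulae $\sigma r$, where $r$ ranges over the variables of the rule. A block can be coloured in at most $(2^k)^3=8^k$ ways. Hence there are distinct $i_1,i_2$ such that exchanging $(i_1,j)$ with $(i_2,j)$, for all $j\in\mathbb Z_3$, preserves colours. Put $I=\{i_1,i_2\}$.

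Call a formula $\chi$ *symmetric* if this exchange preserves $\|\chi\|$. The exchange permutes the classes and the scenes of the core. So, by induction, $\sigma\rho$ is symmetric for every subformula $\rho$ of the rule. The formulae $s$ and $\mathsf Ms$ are symmetric too, because $\|s\|=\|\mathsf Ms\|=\varnothing$.

Let $Q$ consist of $s$, the variables $p_x$, and the variables of $\sigma\varphi_1,\dots,\sigma\varphi_n,\sigma\psi$. Let $d\ge2$ bound the modal depth of these formulae. A formula of $\Phi_L$ is *small* if its variables belong to $Q$ and its depth is at most $d$. Fix a variable $q\notin Q$.

**Describing the core.** For $x\in G$, we define formulae $\gamma^h_x\in\Phi_L$ by recursion on $h$, writing $\gamma^h_S$ for $\bigvee_{x\in S}\gamma^h_x$.

- $\gamma^0_x$ is the conjunction of $\neg q$ and the literals over $Q$ that are true at $x$ in the core.
- $\gamma^{h+1}_x$ is the conjunction of $\gamma^0_x$ and all formulae $\mathsf N\gamma^h_S$ and $\neg\mathsf N\neg\gamma^h_S$, for $\mathsf N\in L$ and $S\subseteq G$, that are true at $x$ in the core.

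Then $\|\gamma^h_S\|=S$. We omit the superscript when $h=d$. The formulae $\gamma_x$ are pairwise incompatible, and each implies $\neg q\wedge\neg s$.

For $i\in I$, let $\zeta_i$ be the conjunction of

- the variable $q$,
- the formulae $\neg\mathsf M\neg(\gamma_C\vee\eta)$, for all $C\in\mathcal C_i$,
- the formulae $\mathsf N\gamma_S$, for all $\mathsf N\in L\setminus\{\mathsf R\}$ and all $S\subseteq G$ that meet every member of $\mathcal C_i$.

Put $\zeta=\zeta_{i_1}\vee\zeta_{i_2}$. The points satisfying $\zeta$ will play the role of $Z$.

**Claim 1.** *Let a point $z$ of a point model satisfy $\zeta_i$.*

(a) *For each $C\in\mathcal C_i$, the view of $z$ has a scene throughout which $\gamma_C\wedge\neg\eta$ holds.*

(b) *For each scene $O$ containing $z$, there is $C\in\mathcal C_i$ such that each $\gamma_x$ with $x\in C$ holds somewhere in $O$.*

(c) *If $\mathsf M=\mathsf A$, then all successors of $z$ satisfy $\eta$, and $z$ satisfies $\mathsf R\chi\leftrightarrow\mathsf A(\chi\wedge\eta)$ for every $\chi$.*

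*Proof of Claim.* (a) The point $z$ satisfies $\neg\mathsf D\neg(\gamma_C\vee\eta)$, so $\gamma_C\vee\eta$ holds throughout some scene in its view. Both disjuncts imply $\neg s$. Hence $\eta$ is false throughout that scene, by Lemma 2(2).

(b) Let $S$ be the set of all $x\in G$ such that $\gamma_x$ holds nowhere in $O$. By Lemma 2(2), $z$ does not satisfy $\mathsf M\gamma_S$. So this formula is not a conjunct of $\zeta_i$, and some $C\in\mathcal C_i$ is disjoint from $S$.

(c) A successor of $z$ satisfies $\gamma_C\vee\eta$ for every $C\in\mathcal C_i$. If it falsified $\eta$, it would satisfy some $\gamma_x$ and also $\gamma_{G\setminus\{x\}}$, which is impossible. Thus $\mathsf R\chi$ and $\mathsf R(\chi\wedge\eta)$ agree at $z$. By (a), $\mathsf D(\chi\wedge\eta)$ is false at $z$. ⊠

**The translation.** Let $\varepsilon_\chi$ be $\top$ if $\|\chi\|$ is wide, and $\bot$ otherwise. The map $\tau:\Phi_L\to\Phi_L$ fixes variables and commutes with the Boolean connectives and with $\mathsf R$. For those of $\mathsf D$ and $\mathsf A$ that belong to $L$, put
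$$\tau(\mathsf D\chi)=(\neg\zeta\wedge\mathsf D\tau\chi)\vee(\zeta\wedge\varepsilon_\chi),$$
$$\tau(\mathsf A\chi)=(\neg\zeta\wedge\mathsf A\tau\chi)\vee\big(\zeta\wedge(\mathsf A(\tau\chi\wedge\eta)\vee\varepsilon_\chi)\big).$$
In any point model, $\tau(\mathsf N\chi)$ agrees with $\mathsf N\tau\chi$ wherever $\zeta$ is false. Wherever $\zeta$ is true, the definition and Claim 1(c) give
$$\tau(\mathsf D\chi)\leftrightarrow\varepsilon_\chi,\qquad\tau(\mathsf A\chi)\leftrightarrow(\mathsf R\tau\chi\vee\varepsilon_\chi).\tag{1}$$

**Claim 2.** *Let $\chi$ be small, of depth at most $h$. If a point $y$ of a point model satisfies $\gamma^h_x$, then $y$ satisfies $\tau\chi$ iff $x\in\|\chi\|$.*

*Proof of Claim.* We use induction on the formula, for all $h$ at once. Variables are handled by $\gamma^0_x$, and the Boolean cases are immediate.

Consider $\mathsf N\chi$ and put $S=\|\chi\|$. As $y$ falsifies $q$, the formulae $\tau(\mathsf N\chi)$ and $\mathsf N\tau\chi$ agree at $y$. By the induction hypothesis, $\gamma^{h-1}_S\to\tau\chi$ and $\tau\chi\to\neg\gamma^{h-1}_{G\setminus S}$ hold throughout the model. If $x\in\|\mathsf N\chi\|$, then $\mathsf N\gamma^{h-1}_S$ is a conjunct of $\gamma^h_x$, so $y$ satisfies $\mathsf N\tau\chi$. Otherwise, $\neg\mathsf N\neg\gamma^{h-1}_{G\setminus S}$ is a conjunct, so $y$ falsifies $\mathsf N\tau\chi$. ⊠

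**Claim 3.** *If $\chi$ is small and symmetric, then $\tau(\mathsf N\chi)\leftrightarrow\mathsf N\tau\chi$ is valid for each $\mathsf N\in L$.*

*Proof of Claim.* We only need to consider $\mathsf N\ne\mathsf R$ and a point $z$ satisfying some $\zeta_i$. Put $S=\|\chi\|$.

*Case I: $S$ is wide.* Then $\tau(\mathsf N\chi)$ holds at $z$ by (1). Also, $\mathsf N\gamma_S$ is a conjunct of $\zeta_i$, so $\mathsf N\tau\chi$ holds at $z$ by Claim 2.

*Case II: $S$ is not wide.* By symmetry, $S$ is not a nonempty subset of $T_i$. Hence $S\subseteq T_l$ for some $l\ne i$, and $G\setminus T_l\in\mathcal C_i$ is disjoint from $S$. By Claims 1(a) and 2, $\mathsf D\tau\chi$ is false at $z$. As $\varepsilon_\chi=\bot$, the equivalence follows from (1). ⊠

Define the substitution $\sigma'$ by $\sigma'r=\tau(\sigma r)$. By Claim 3 and induction on $\rho$,
$$\tau(\sigma\rho)\leftrightarrow\sigma'\rho\ \text{ is valid for each subformula $\rho$ of the rule.}\tag{2}$$
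Applying Claim 3 to $s$ and $\mathsf Ms$ shows that
$$\tau\eta\leftrightarrow\eta\ \text{ is valid.}\tag{3}$$

**Claim 4.** *If a small formula $\varphi$ is $m$-valid, then $\tau\varphi$ is valid.*

*Proof of Claim.* By Lemma 1, it suffices to consider a point model $\mathfrak M$ with pairwise disjoint scenes. We may assume that its set $X$ of points is disjoint from $G$. Let $Z$ be the set of points satisfying $\zeta$. For each scene $O$ that meets $Z$, use Claim 1(b) to choose $C(O)\in\mathcal C$ such that each $\gamma_x$ with $x\in C(O)$ holds somewhere in $O$. For the other scenes, put $C(O)=\varnothing$.

Define $\mathfrak P$ on $X\cup G$, with distinguished set $Z$, as follows.

- Successors and the valuation are inherited from $\mathfrak M$ and the core.
- The classes are the blocks, the singletons of points of $Z$, and the sets $[y]\setminus Z$ for $y\in X\setminus Z$. Here and below, $[y]$ is the class in $\mathfrak M$.
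- The scenes are the members of $\mathcal C$ and the sets $O\cup C(O)$, for scenes $O$ of $\mathfrak M$.

Conditions 1–3 of Definition 6 hold. We prove by induction that, for all small $\chi$ and all $y\in X$,
$$y\text{ satisfies }\chi\text{ in }\mathfrak P\quad\text{iff}\quad y\text{ satisfies }\tau\chi\text{ in }\mathfrak M.\tag{4}$$
Only the modal steps need an argument. Assume (4) for $\chi$. Successors are unchanged, so $\mathsf R\chi$ in $\mathfrak P$ agrees with $\mathsf R\tau\chi$ in $\mathfrak M$. For $y\in Z$, the steps for $\mathsf D$ and $\mathsf A$ now follow from Lemma 5 and (1). For $y\notin Z$, it remains to show that $\mathsf D\chi$ in $\mathfrak P$ agrees at $y$ with $\mathsf D\tau\chi$ in $\mathfrak M$.

Call a scene $O$ of $\mathfrak M$ *good* if $\tau\chi$ holds somewhere in it. If $C(O)$ meets $\|\chi\|$, then $O$ is good, by Claim 2 and the choice of $C(O)$. So, by the induction hypothesis and Lemma 5, $O$ is good iff $\chi$ holds somewhere in $O\cup C(O)$ in $\mathfrak P$. Therefore:

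- $y$ satisfies $\mathsf D\chi$ in $\mathfrak P$ iff all scenes of $\mathfrak M$ meeting $[y]\setminus Z$ are good;
- $y$ satisfies $\mathsf D\tau\chi$ in $\mathfrak M$ iff all scenes of $\mathfrak M$ meeting $[y]$ are good.

The second condition implies the first. Conversely, assume the first, and let a scene $O$ contain a point $z\in[y]$ that satisfies some $\zeta_i$. Take $C\in\mathcal C_i$ as in Claim 1(b). By Claim 1(a), $\gamma_C$ holds throughout some scene $O'$ meeting $[y]$. Variable $q$ is false throughout $O'$, so $O'$ meets $[y]\setminus Z$ and is good. A point of $O'$ satisfying $\tau\chi$ also satisfies $\gamma_x$ for some $x\in C$. By Claim 2, $x\in\|\chi\|$. The same $\gamma_x$ holds somewhere in $O$, so $O$ is good, again by Claim 2. This proves (4).

Since $\eta$ is small, condition 4 of Definition 6 follows from Claim 1(c), (3), and (4). Thus $\mathfrak P$ is an $m$-pseudomodel, and $\varphi$ holds throughout it. By (4), $\tau\varphi$ holds throughout $\mathfrak M$. ⊠

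**Claim 5.** *If $\varphi$ is small and $\tau\varphi$ is valid, then $\varphi$ is $m$-valid.*

*Proof of Claim.* Let $\mathfrak P$ be an $m$-pseudomodel. Since $q$ occurs in neither $\varphi$ nor $\eta$, we may assume that $V(q)=Z$.

The unique scene containing a point $z\in Z$ intersects $G$ in a member of $\mathcal C=\mathcal C_{i_1}\cup\mathcal C_{i_2}$. Choose $i(z)\in I$ such that this member belongs to $\mathcal C_{i(z)}$. Let $\mathfrak M$ be the ordinary point model obtained from $\mathfrak P$ by moving each $z\in Z$ into the class of $T_{i(z)}$.

Views of points outside $G\cup Z$ do not change. The view of the class that now includes $T_i$ contains $\mathcal C_i$. Each of its scenes includes a member of $\mathcal C_i$, by condition 2 and the choice of $i(z)$. So this view is equivalent to $\mathcal C_i$. Consequently,
$$\text{each point outside $Z$ has equivalent views in $\mathfrak P$ and $\mathfrak M$.}\tag{5}$$
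As in Lemma 5, the points of $G$ satisfy the same formulae in $\mathfrak M$ as in the core.

The formulae $\mathsf Ds$ and $\mathsf D\mathsf Ms$ are false on $Z$ in both models, because $\|s\|=\|\mathsf Ms\|=\varnothing$. Together with (5), this shows that first $\mathsf Ms$, and then $\eta$, has the same truth set in $\mathfrak P$ and $\mathfrak M$.

Next we check that $\zeta$ holds in $\mathfrak M$ exactly on $Z$. It implies $q$, so it fails outside $Z$. Let $z\in Z$ and $i=i(z)$. Each $C\in\mathcal C_i$ is in the view of $z$, and $\gamma_C$ holds throughout $C$. Hence $z$ satisfies $\neg\mathsf D\neg(\gamma_C\vee\eta)$. If $\mathsf M=\mathsf A$, it also satisfies $\neg\mathsf R\neg(\gamma_C\vee\eta)$, by condition 4 and the previous paragraph. If $S$ meets every member of $\mathcal C_i$, then $z$ satisfies $\mathsf D\gamma_S$, and hence $\mathsf A\gamma_S$. Thus $z$ satisfies $\zeta_i$.

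It follows by induction on $\chi\in\Phi_L$ that the truth set of $\chi$ in $\mathfrak P$ equals the truth set of $\tau\chi$ in $\mathfrak M$. Indeed, successors are the same in both models. The steps for $\mathsf D$ and $\mathsf A$ use (5) outside $Z$, and Lemma 5 with (1) on $Z$. By Lemma 1, $\tau\varphi$ holds throughout $\mathfrak M$. Hence $\varphi$ holds throughout $\mathfrak P$. ⊠

We can now finish the proof of the lemma. Each $\sigma\varphi_j$ is small and $m$-valid, so each $\tau(\sigma\varphi_j)$ is valid by Claim 4. By (2), each $\sigma'\varphi_j$ is valid. The rule is admissible and $\sigma'$ takes values in $\Phi_L$, so $\sigma'\psi$ is valid. By (2) again, $\tau(\sigma\psi)$ is valid. By Claim 5, $\sigma\psi$ is $m$-valid. ⊠

*Proof of Theorem 1(2).* Suppose that a Hilbert system with at most $k$ variables in each rule axiomatises $L$. Every rule of the system is admissible: valid premises are derivable, so the conclusion is derivable and hence valid. Let $m=8^k+1$. By Lemma 7 and induction on derivations, every derivable formula is $m$-valid. Thus every valid formula of $\Phi_L$ is $m$-valid, which contradicts Lemma 6. ⊠

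## 10 Conclusion

We have determined which of the sixteen languages built from $\mathsf K$, $\mathsf R$, $\mathsf D$, and $\mathsf A$ have a finite Hilbert system. A language with de dicto or general awareness has one exactly when it also contains knowledge, and no choice of schematic inference rules makes up for the absence of knowledge. This gives a proof-theoretic reason for studying awareness together with knowledge, as Naumov and Pavlova do.

For $\{\mathsf D\}$, $\{\mathsf R,\mathsf D\}$, $\{\mathsf D,\mathsf A\}$, and $\{\mathsf R,\mathsf D,\mathsf A\}$, the Reflection schemes supply the missing infinite part. For $\{\mathsf A\}$ and $\{\mathsf R,\mathsf A\}$, we have proved the lower bound but have not given an explicit infinite system.

## References

Ding, Y.; and Yang, Y. 2026. A General Theory of Propositional Modal Bundled Modalities. arXiv:2603.26268.

Fine, K. 1975. Normal Forms in Modal Logic. *Notre Dame Journal of Formal Logic* 16.

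Ghilardi, S. 2000. Best Solving Modal Equations. *Annals of Pure and Applied Logic* 102.

Humberstone, L. 1995. The Logic of Non-contingency. *Notre Dame Journal of Formal Logic* 36.

Kuhn, S. 1995. Minimal Non-contingency Logic. *Notre Dame Journal of Formal Logic* 36.

Kurucz, A.; and Marcelino, S. 2012. Non-finitely Axiomatisable Two-dimensional Modal Logics. *Journal of Symbolic Logic* 77(3): 970–986.

Maksimova, L.; Skvortsov, D.; and Shehtman, V. 1979. The Impossibility of a Finite Axiomatization of Medvedev's Logic of Finitary Problems. *Soviet Mathematics Doklady* 20.

Naumov, P.; and Pavlova, A. 2025. An Epistemic Perspective on Agent Awareness. arXiv:2511.05977.

Padmanabha, A.; Ramanujam, R.; and Wang, Y. 2018. Bundled Fragments of First-order Modal Logic: (Un)decidability. arXiv:1803.10508.

Pałasińska, K. 2016. Expansion by a New Constant May Change the Finite Axiomatization Property of a Matrix. *Technical Transactions, Fundamental Sciences* 1-NP/2016.

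Wojtylak, P. 1984. An Example of a Finite though Finitely Non-axiomatizable Matrix. *Reports on Mathematical Logic* 17.

## Technical Appendix

*Proof of Lemma 1.* Clearly, (ii) implies (iii).

To see that (iii) implies (i), take an epistemic model. Let the points be the pairs $(w,a)$ with $a\in P_w$, with the valuation given by $\pi$. Put $(w,a)\approx(u,a)$ when $w\sim_a u$. Put $(w,a)\rightsquigarrow(w,b)$ when $b$ is present in all $u\sim_a w$. The scenes are the pairwise disjoint sets $\{w\}\times P_w$. The clauses of Definition 4 then coincide with those of Definition 2.

To see that (i) implies (ii), take a point model with a point $x_0$, and an infinite cardinal $\kappa\ge|X|$. We build an epistemic model in which each world $w$ carries a labelling $f_w:P_w\to X$ such that

(†) the image of $f_w$ is a scene, and each point of that scene labels exactly $\kappa$ agents.

Start with one world satisfying (†) whose scene contains $x_0$, and proceed in $\omega$ rounds. In each round, treat every existing pair $(w,a)$ with $a\in P_w$ for which the $\sim_a$-class of $w$ is not yet defined. Put
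$$x=f_w(a),\qquad B=\{b\in P_w\mid x\rightsquigarrow f_w(b)\}.$$
By reflexivity and (†), $a\in B$ and $|B|=\kappa$. For each scene $O$ and each $y\in O\cap[x]$, create a new world $u$ whose agents are those of $B$ together with $\kappa$ fresh ones. Let $f_u$ send $a$ to $y$ and map $B$ onto the set of successors of $y$. Label the fresh agents so that (†) holds with image $O$. Declare $w$ and these new worlds to be one $\sim_a$-class.

In the end, every pair has received exactly one class. In the step above, at least one world $u$ is created, and $P_w\cap P_u=B$. So $B$ is exactly the set of agents present throughout the class. The class also has the following properties.

1. The labels of $a$ in its worlds are exactly the points of $[x]$, because the scenes cover $X$.
2. For each of its worlds $v$, the set $f_v(B)$ is the set of successors of $f_v(a)$. For $v=w$, this holds because scenes are closed under successors.
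3. The images of the labellings of its worlds are exactly the scenes in the view of $x$.

Let $\pi(p)=\{(a,w)\mid a\in P_w,\ f_w(a)\in V(p)\}$. By induction on $\varphi$, we have $w,a\Vdash\varphi$ iff $f_w(a)$ satisfies $\varphi$. The three properties give the steps for $\mathsf K$, $\mathsf R$, and $\mathsf D$, respectively, and the last two give the step for $\mathsf A$. Since $x_0$ occurs as a label, it satisfies every valid formula. ⊠
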